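\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\eopt}{\epsilon_{opt}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\kl}{kl}

\title{Model-Based RL in Zero-Sum Markov Games:\\
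A Short Proof of Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most direct way to learn a Markov game from a simulator is to estimate its
transitions and solve the estimated game. Zhang, Kakade, Ba\c{s}ar, and Yang
proved that, in a discounted two-player zero-sum game, this method needs only
$\tilde{\mathcal O}(|\cS||\cA||\cB|(1-\gamma)^{-3}\epsilon^{-2})$ samples to
find the Nash equilibrium (NE) value to accuracy $\epsilon$, and also
$\epsilon$-NE policies if the planning oracle is smooth. We give a
self-contained proof of both statements in about two pages. A single comparison
of two fixed points handles the dependence between the samples and the
empirical value. A convex change of scale then transfers the empirical Bellman
equation to the true game. The only concentration tool is Markov's inequality;
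no variances, absorbing games, or covering arguments appear. The proof also
gives more: $\lceil 2\gamma(1-\gamma)^{-3}\epsilon^{-2}
\log(2|\cS||\cA||\cB|/\delta)\rceil$ samples per state and joint action yield a
$2\epsilon$-NE with probability $1-\delta$, up to planning error, for every
$\epsilon>0$ and with no smoothness assumption. A short proof of the
reward-agnostic lower bound is included.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two-player zero-sum Markov games \citep{shapley} are the standard model of
competition in multi-agent reinforcement learning (RL). When a simulator is
available, one can sample every transition a fixed number of times and pass the
empirical game to a planner. This \emph{model-based}, or plug-in, approach does
not consult the reward while sampling, so the same data can serve several tasks.

\citet{zhang} showed that this approach attains the sample complexity
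$\tilde{\mathcal O}(|\cS||\cA||\cB|(1-\gamma)^{-3}\epsilon^{-2})$, and that no
method that samples without knowing the reward can do substantially better.
Their upper bound faces two obstacles. First, the empirical value depends on
the samples against which it is tested. They remove this dependence with a
family of absorbing games and a grid over its parameter. Second, Hoeffding's
inequality loses a factor of $(1-\gamma)^{-1}$. They recover it with
Bernstein's inequality, a Bellman equation for the variance, and several
self-bounding estimates. For policies, they also require the planner's output
to be Lipschitz in the empirical Q-value, and they leave open whether a general
planner suffices. In this paper we overcome each obstacle with one short lemma,
and the assumption on the planner disappears along the way.

\paragraph{Contributions.}
We reprove the value and policy theorems of \citet{zhang} using two
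observations. First, replace one row of the empirical Bellman operator by the
\emph{Chernoff upper bound} for that row. The new fixed point is independent of
that row's samples, and if the bound fails for the empirical value, it also
fails for the new fixed point (Lemma~\ref{lem:aux}). There is no approximation
error to control. Second, when the Chernoff bounds hold, an exponential
rescaling of the empirical value satisfies a linear Bellman inequality in the
\emph{true} game (Lemma~\ref{lem:scale}). This gives the rate
$(1-\gamma)^{-3}$ directly. It applies to all policies at once, including the
opponent's true best response, so smoothness is not needed. The resulting
theorems also drop the restriction $\epsilon\le(1-\gamma)^{-1/2}$ and the
horizon inside the logarithm.

\paragraph{Related Work.}
For Markov decision processes (MDPs), \citet{azar} obtained the rate
$(1-\gamma)^{-3}$ by combining Bernstein's inequality with a total-variance
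bound. \citet{agarwal} introduced the absorbing MDP, a leave-one-out device
that extends the policy guarantee to $\epsilon\le(1-\gamma)^{-1/2}$. We keep
their general plan: leave out part of the data to obtain concentration for the
empirical optimal value, then propagate the error through the true model. The
full range of $\epsilon$ was reached by \citet{li} with perturbed rewards, and
by \citet{zurek24} without them. In games, \citet{sidford} and \citet{cui}
treat the turn-based case. \citet{yan} treat simultaneous moves with offline
data. They cover the full range of $\epsilon$ and need no smooth oracle, but
their algorithm adds Bernstein-type penalties to the empirical game.

The closest work, and the simplest earlier analysis we know, is that of
\citet{zurek26}. For MDPs, they prove the plug-in bound for all $\epsilon$ with
the logarithmic factor $\log(|\cS||\cA|/\delta)$, so the case $|\cB|=1$ of our
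rate is theirs. They also precede us in using monotonicity to avoid a grid:
they bracket a deviation between two endpoints, using a monotone scalar Bellman
residual of the absorbing MDPs. Their conclusions then follow from two
Bernstein-type inequalities, one for the true and one for the empirical optimal
value, and an error decomposition that handles the variance terms. Our argument
needs neither the absorbing family nor the bracketing, concentrates only the
empirical value, and has no variance terms to handle.

Both of our observations have classical relatives. The comparison in
Lemma~\ref{lem:aux} resembles the fact from policy iteration \citep{howard}
that a switch and its reversal cannot both be improvements. It also resembles
the usual way to bound the tail of the root of a monotone estimating equation
\citep{huber}. Log-exponential backups and exponentiated values come from
risk-sensitive control \citep{hm,fei}, and \citet{odonoghue} uses exponential
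utility to propagate uncertainty in Bayesian regret bounds. \citet{bahrami}
analyze the plug-in approach when entropic risk is the objective; the
risk-neutral limit of their value bound has order $(1-\gamma)^{-4}$. Here the
exponential appears only in the proof.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Zero-Sum Markov Games.}
A game $\cG=(\cS,\cA,\cB,P,r,\gamma)$ has a finite state space $\cS$, finite
action spaces $\cA$ for the maximizer and $\cB$ for the minimizer, and a
discount factor $\gamma\in[0,1)$. Put
\[
\cZ=\cS\times\cA\times\cB,\qquad H=(1-\gamma)^{-1}.
\]
Each $z\in\cZ$ has a reward $r(z)\in[0,1]$ and a next-state distribution
$P_z\in\Delta(\cS)$, which we view as a row of the matrix $P$. For a pair
$\pi=(\mu,\nu)$ of stationary randomized policies and $Q\in\RR^{\cZ}$, define
\[
(\EE_\pi Q)(s)=\sum_{a,b}\mu(a\,|\,s)\nu(b\,|\,s)Q(s,a,b),\qquad
(\val Q)(s)=\max_{u\in\Delta(\cA)}\min_{w\in\Delta(\cB)}
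u^\top Q(s,\cdot,\cdot)\,w .
\]
A \emph{one-step equilibrium} of $Q$ is a pair that solves the matrix game
$Q(s,\cdot,\cdot)$ at every state $s$.

We use the following standard facts \citep{shapley}. The discounted values of
$\pi$, and those of the game, have entries in $[0,H]$ and are determined by
\[
Q^\pi=r+\gamma PV^\pi,\quad V^\pi=\EE_\pi Q^\pi,\qquad\qquad
Q^*=r+\gamma PV^*,\quad V^*=\val Q^* .
\]
A one-step equilibrium $(\mu^*,\nu^*)$ of $Q^*$ satisfies
$V^{\mu,\nu^*}\le V^*\le V^{\mu^*,\nu}$ for all $\mu,\nu$. The best-response
values $V^{\mu,*}=\min_\nu V^{\mu,\nu}$ and $V^{*,\nu}=\max_\mu V^{\mu,\nu}$
satisfy $V^{\mu,*}\le V^*\le V^{*,\nu}$ and
\begin{equation}\label{eq:br}
V^{\mu,*}=\min_\nu\EE_{\mu,\nu}(r+\gamma PV^{\mu,*}),\qquad
V^{*,\nu}=\max_\mu\EE_{\mu,\nu}(r+\gamma PV^{*,\nu}).
\end{equation}

\begin{definition}[$\epsilon$-Nash Equilibrium]
The pair $(\mu,\nu)$ is an \emph{$\epsilon$-NE} if
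$V^{*,\nu}-\epsilon\le V^{\mu,\nu}\le V^{\mu,*}+\epsilon$ at every state.
\end{definition}

Since $V^{\mu,*}\le V^{\mu,\nu}\le V^{*,\nu}$, a sufficient condition is
$V^{*,\nu}-V^{\mu,*}\le\epsilon$.

\paragraph{Model-Based Approach with Generative Model.}
On input $z$, a generative model returns a fresh independent draw from $P_z$.
We take $N\ge1$ draws at each $z$ and let $\hP_z$ be their empirical
distribution. The empirical game $\widehat\cG$ is $\cG$ with $\hP$ in place of
$P$, and its value functions carry hats. An algorithm is
\emph{reward-agnostic} if it sees $r$ only after it has finished sampling. The
model-based approach is of this kind.

\paragraph{Planning Oracle.}
A planning oracle is any rule that maps $\widehat\cG$ to a pair
$(\hmu,\hnu)$. We assume only that it has accuracy $\eopt\ge0$ in
$\widehat\cG$, in the sense specified in each theorem.

\section{Main Results}\label{sec:res}

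We state the lower bound first, as a benchmark. The main results are the upper
bounds, Theorems~\ref{thm:value} and~\ref{thm:policy}.

\subsection{Lower Bound}

The following is the reward-agnostic lower bound of \citet{zhang}, with explicit
constants. It is proved in Appendix~\ref{app:lb} and is not used elsewhere.

\begin{theorem}[Reward-Agnostic Lower Bound]\label{thm:lb}
Let $|\cS|,|\cA|\ge2$, $\gamma\in[1/2,1)$, $\epsilon\in(0,H/200]$, and
$\delta\in(0,1/4]$. Suppose that a reward-agnostic algorithm, which may sample
adaptively, stops almost surely on every game and returns an $\epsilon$-NE with
probability at least $1-\delta$. Then on some game its expected number of
samples is at least
\[
\frac{(|\cS|-1)|\cA||\cB|}{4\cdot10^4\,(1-\gamma)^3\epsilon^2}\,
\log\frac1{2.4\,\delta}.
\]
The same holds if the task is to return $Q$ with $\|Q-Q^*\|_\infty\le\epsilon$.
\end{theorem}

\subsection{Near-Optimality in Finding the NE Value}

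In all of our upper bounds, $\epsilon>0$ and $\delta\in(0,1]$ are arbitrary, and
\begin{equation}\label{eq:N}
N\ \ge\ \frac{2\gamma\log(2|\cS||\cA||\cB|/\delta)}{(1-\gamma)^3\epsilon^2}.
\end{equation}

\begin{theorem}[NE Value]\label{thm:value}
Assume \eqref{eq:N}, and let the oracle's output satisfy
$\|\hV^{\hmu,\hnu}-\hV^*\|_\infty\le\eopt$. With probability at least
$1-\delta$,
\[
\|Q^{\hmu,\hnu}-Q^*\|_\infty\le2\epsilon+\frac{2\gamma\eopt}{1-\gamma},
\qquad
\|\hQ^{\hmu,\hnu}-Q^*\|_\infty\le\epsilon+\gamma\eopt .
\]
\end{theorem}

The value theorem of \citet{zhang} assumes $\epsilon\le\sqrt H$ and
$N\ge c\gamma H^3\epsilon^{-2}\log(c|\cZ|H^2/\delta)$ for an absolute constant
$c$. It bounds the two errors by $2\epsilon/3+5\gamma H\eopt$ and
$\epsilon+9\gamma H\eopt$. Theorem~\ref{thm:value}, applied with $\epsilon/3$,
implies it with $c=18$.

Under this accuracy condition the oracle's output need not be near an
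equilibrium. One can still extract good policies from its Q-value.

\begin{corollary}[Policies from the Q-Value]\label{cor:onestep}
Under the assumptions of Theorem~\ref{thm:value}, with probability at least
$1-\delta$, every one-step equilibrium $(\tilde\mu,\tilde\nu)$ of
$\hQ^{\hmu,\hnu}$ is a $(2\epsilon+4\gamma H\eopt)$-NE of $\cG$.
\end{corollary}

The corresponding guarantee in \citet{zhang} is $4H(\epsilon+9\gamma H\eopt)$.
Thus the horizon dependence of the sample size for this procedure improves from
$(1-\gamma)^{-5}$ to $(1-\gamma)^{-3}$.

\subsection{Near-Optimality in Finding NE Policies}

If the oracle returns an approximate equilibrium of $\widehat\cG$, its output
can be used as it is.

\begin{theorem}[NE Policies with Any Planning Oracle]\label{thm:policy}
Assume \eqref{eq:N}, and let the oracle's output satisfy
$\|\hV^{\hmu,*}-\hV^*\|_\infty\le\eopt$ and
$\|\hV^{*,\hnu}-\hV^*\|_\infty\le\eopt$. Put
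$\tilde\epsilon=\epsilon+\eopt/(1-\gamma)$. With probability at least
$1-\delta$,
\[
V^{*,\hnu}-V^{\hmu,*}\le2\tilde\epsilon ,
\]
and hence $(\hmu,\hnu)$ is a $2\tilde\epsilon$-NE of $\cG$.
\end{theorem}

The policy theorem of \citet{zhang} assumes $\epsilon\le\sqrt H$, an oracle whose
output is $C$-Lipschitz in $\hQ^*$, and
$N\ge c\gamma H^3\epsilon^{-2}\log(c(C+1)|\cZ|H^4/\delta)$. It gives a
$2(\epsilon+4H\eopt)$-NE. Theorem~\ref{thm:policy} implies it with $c=2$, and
shows that a general oracle does suffice.

\section{Proofs}\label{sec:proof}

\paragraph{Notation.}
Inequalities and scalar functions act on vectors entrywise, and a scalar added
to a vector is added to each entry. Set
\[
\lambda=\frac{\epsilon}{H^2},\qquad
\eta=\frac{\log(2|\cZ|/\delta)}{\lambda N},\qquad
f_z(V)=\eta+\frac1\lambda\log\big(P_z\,e^{\lambda V}\big)
\quad\text{for } V\in\RR^{\cS}.
\]
Condition \eqref{eq:N} says exactly that $\gamma H\eta\le\epsilon/2$. For a fixed
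vector $V$, the number $f_z(V)$ is the Chernoff upper bound on $\hP_zV$. The
proof is organized around the event
\begin{equation}\label{eq:event}
\hP_z\hV^*\le f_z(\hV^*)\qquad\text{for all } z\in\cZ .
\end{equation}

\paragraph{Proof Roadmap.}
\begin{enumerate}
\item \textbf{A change of scale.} On the event \eqref{eq:event}, a policy pair
that nearly attains $\hV^*$ in one empirical step also nearly attains it in the
true game (\S\ref{sec:lemmas}).
\item \textbf{An auxiliary operator.} The event \eqref{eq:event} has probability
at least $1-\delta/2$. Exchanging the players gives the opposite inequalities
(\S\ref{sec:aux}).
\item \textbf{Final bounds.} Each result follows by substituting suitable policy
pairs (\S\S\ref{sec:pf_value}--\ref{sec:pf_policy}).
\end{enumerate}

\subsection{Deterministic Lemmas}\label{sec:lemmas}

We begin with the standard comparison principle \citep{blackwell}.

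\begin{lemma}[Comparison]\label{lem:comp}
Let $\cT:\RR^{\cS}\to\RR^{\cS}$ be monotone, with $\cT(V+c)=\cT V+\gamma c$ for
all $c\in\RR$. Then $\cT$ has a unique fixed point $W$. Moreover, $V\le\cT V$
implies $V\le W$, and $\cT V\le V$ implies $W\le V$.
\end{lemma}

\begin{proof}
Applying $\cT$ to $V\le V'+\|V-V'\|_\infty$ shows that $\cT$ is a
$\gamma$-contraction. So the iterates $\cT^kV$ converge to a unique fixed point.
They increase if $V\le\cT V$ and decrease if $\cT V\le V$.
\end{proof}

\begin{lemma}[Change of Scale]\label{lem:scale}
Assume \eqref{eq:N} and \eqref{eq:event}. For every policy pair $\pi$ and every
$\xi\ge0$,
\begin{equation}\label{eq:up}
\hV^*\le\EE_\pi\hQ^*+\xi\quad\Longrightarrow\quad
\hV^*\le V^\pi+\epsilon+H\xi\ \text{ and }\
\hQ^*\le Q^\pi+\epsilon+\gamma H\xi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(x)=e^{-\lambda H}(e^{\lambda x}-1)/\lambda$ for $x\in\RR$. This function
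is increasing and convex with $\phi(0)=0$, so $\phi(\gamma x)\le\gamma\phi(x)$ for
all $x$. For $t\le H$, its derivative $e^{-\lambda(H-t)}$ lies between
$1-\lambda(H-t)$ and $1$. Integrating these bounds gives
\begin{alignat}{2}
\phi(x)&\le d+\phi(x-d) &\qquad&\text{for } x\le H,\ d\ge0,\label{eq:lip}\\
x-\phi(x)&\le\lambda H^2/2=\epsilon/2 &&\text{for } 0\le x\le H.\label{eq:close}
\end{alignat}

The event \eqref{eq:event} says that
$e^{\lambda(\hP\hV^*-\eta)}\le Pe^{\lambda\hV^*}$, or equivalently that
$\phi(\hP\hV^*-\eta)\le P\phi(\hV^*)$. Since $\hQ^*=r+\gamma\hP\hV^*$, applying
\eqref{eq:lip} with $d=r+\gamma\eta$ yields
\begin{equation}\label{eq:stepQ}
\phi(\hQ^*)\le r+\gamma\eta+\phi\big(\gamma(\hP\hV^*-\eta)\big)
\le r+\gamma\eta+\gamma P\phi(\hV^*).
\end{equation}
Next, use \eqref{eq:lip} with $d=\xi$ and the premise of \eqref{eq:up}, then
Jensen's inequality, and then \eqref{eq:stepQ}:
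\[
\phi(\hV^*)\le\xi+\phi(\EE_\pi\hQ^*)\le\xi+\EE_\pi\phi(\hQ^*)
\le\xi+\gamma\eta+\EE_\pi\big(r+\gamma P\phi(\hV^*)\big).
\]
The map $V\mapsto\xi+\gamma\eta+\EE_\pi(r+\gamma PV)$ has the fixed point
$V^\pi+H(\xi+\gamma\eta)$. Lemma~\ref{lem:comp} therefore gives the first
inequality below. The second follows by inserting the first into
\eqref{eq:stepQ} and using $1+\gamma H=H$:
\[
\phi(\hV^*)\le V^\pi+\gamma H\eta+H\xi,\qquad
\phi(\hQ^*)\le Q^\pi+\gamma H\eta+\gamma H\xi .
\]
Now apply \eqref{eq:close} and $\gamma H\eta\le\epsilon/2$.
\end{proof}

This explains the rate. The slack $\eta$ is paid at every step, but the
distortion $\lambda H^2/2$ is paid only once. Hoeffding's inequality would
instead bound $f_z(V)$ by $\eta+P_zV+\lambda H^2/8$, and so pay a distortion at
every step.

\subsection{An Auxiliary Bellman Operator}\label{sec:aux}

We now show that the Chernoff bound holds for $\hV^*$ with the same probability
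guarantee as for a fixed vector.

\begin{lemma}\label{lem:aux}
The event \eqref{eq:event} has probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Fix $z\in\cZ$. The vector $\hV^*$ is the fixed point of
$\hT V=\val(r+\gamma\hP V)$. Define $\cT_z$ by the same formula, with the single
entry $\hP_zV$ of $\hP V$ replaced by $f_z(V)$. Both $\val$ and $f_z$ are monotone
and commute with adding a constant, so Lemma~\ref{lem:comp} applies to $\hT$ and
to $\cT_z$. Let $W$ be the fixed point of $\cT_z$. It is determined by the samples
at the other triples, and is therefore independent of the samples
$s_1,\dots,s_N$ drawn at $z$. We claim that
\begin{equation}\label{eq:switch}
\hP_z\hV^*>f_z(\hV^*)\quad\Longrightarrow\quad\hP_zW>f_z(W).
\end{equation}
Suppose instead that $\hP_z\hV^*>f_z(\hV^*)$ and $\hP_zW\le f_z(W)$. The first
inequality gives $\cT_z\hV^*\le\hT\hV^*=\hV^*$, so $W\le\hV^*$. The second gives
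$\hT W\le\cT_zW=W$, so $\hV^*\le W$. Thus $W=\hV^*$, and the two inequalities
contradict each other. This proves \eqref{eq:switch}.

Conditionally on $W$, the variables $e^{\lambda W(s_i)}/P_ze^{\lambda W}$ are
independent with mean one. By Markov's inequality,
\[
\PP\big(\hP_zW>f_z(W)\big)
=\PP\bigg(\prod_{i=1}^N\frac{e^{\lambda W(s_i)}}{P_ze^{\lambda W}}
>e^{\lambda\eta N}\bigg)
\le e^{-\lambda\eta N}=\frac{\delta}{2|\cZ|}.
\]
Combine this with \eqref{eq:switch} and take a union bound over $z$.
\end{proof}

Lemmas~\ref{lem:scale} and~\ref{lem:aux} also apply, with the same samples, to
the game in which the reward is $1-r$ and the second player is the maximizer.
In that game $V^\pi,Q^\pi,\hV^*,\hQ^*$ become
$H-V^\pi$, $H-Q^\pi$, $H-\hV^*$, $H-\hQ^*$, so \eqref{eq:up} reads
\begin{equation}\label{eq:down}
\hV^*\ge\EE_\pi\hQ^*-\xi\quad\Longrightarrow\quad
\hV^*\ge V^\pi-\epsilon-H\xi\ \text{ and }\
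\hQ^*\ge Q^\pi-\epsilon-\gamma H\xi .
\end{equation}
Hence, with probability at least $1-\delta$, both \eqref{eq:up} and
\eqref{eq:down} hold for all $\pi$ and all $\xi\ge0$ simultaneously. In
particular, $\pi$ may depend on the samples in any way. We work on this event
for the rest of the section.

\subsection{Proof of Theorem~\ref{thm:value}}\label{sec:pf_value}

Let $(\hmu^*,\hnu^*)$ be a one-step equilibrium of $\hQ^*$. With $\xi=0$, the pair
$(\hmu^*,\nu^*)$ satisfies the premise of \eqref{eq:up}, and $(\mu^*,\hnu^*)$
satisfies that of \eqref{eq:down}. Therefore
\begin{equation}\label{eq:Qstar}
Q^*-\epsilon\le Q^{\mu^*,\hnu^*}-\epsilon\le\hQ^*
\le Q^{\hmu^*,\nu^*}+\epsilon\le Q^*+\epsilon .
\end{equation}
Now let $\pi=(\hmu,\hnu)$. Since $\hQ^\pi-\hQ^*=\gamma\hP(\hV^\pi-\hV^*)$, we have
\begin{equation}\label{eq:opt}
\|\hQ^\pi-\hQ^*\|_\infty\le\gamma\eopt .
\end{equation}
Together with \eqref{eq:Qstar}, this proves the second bound of the theorem.
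Moreover,
\[
\|\hV^*-\EE_\pi\hQ^*\|_\infty
\le\|\hV^*-\hV^\pi\|_\infty+\|\EE_\pi(\hQ^\pi-\hQ^*)\|_\infty\le2\eopt .
\]
So \eqref{eq:up} and \eqref{eq:down} apply to $\pi$ with $\xi=2\eopt$, and give
$\|Q^\pi-\hQ^*\|_\infty\le\epsilon+2\gamma H\eopt$. Together with
\eqref{eq:Qstar}, this proves the first bound. \qed

\subsection{Proof of Corollary~\ref{cor:onestep}}

For every $\nu$, the definition of $\tilde\mu$ and two uses of \eqref{eq:opt} give
\[
\hV^*=\val\hQ^*\le\val\hQ^{\hmu,\hnu}+\gamma\eopt
\le\EE_{\tilde\mu,\nu}\hQ^{\hmu,\hnu}+\gamma\eopt
\le\EE_{\tilde\mu,\nu}\hQ^*+2\gamma\eopt .
\]
Applying \eqref{eq:up} and minimizing over $\nu$, we get
$\hV^*\le V^{\tilde\mu,*}+\epsilon+2\gamma H\eopt$. Symmetrically, \eqref{eq:down}
gives $\hV^*\ge V^{*,\tilde\nu}-\epsilon-2\gamma H\eopt$. Hence
$V^{*,\tilde\nu}-V^{\tilde\mu,*}\le2\epsilon+4\gamma H\eopt$. \qed

\subsection{Proof of Theorem~\ref{thm:policy}}\label{sec:pf_policy}

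We use the accuracy of the oracle, then \eqref{eq:br} in $\widehat\cG$, and then
$\hV^{\hmu,*}\le\hV^*\le\hV^{*,\hnu}$. For all $\mu$ and $\nu$,
\begin{align*}
\hV^*-\eopt&\le\hV^{\hmu,*}
\le\EE_{\hmu,\nu}\big(r+\gamma\hP\hV^{\hmu,*}\big)\le\EE_{\hmu,\nu}\hQ^*,\\
\hV^*+\eopt&\ge\hV^{*,\hnu}
\ge\EE_{\mu,\hnu}\big(r+\gamma\hP\hV^{*,\hnu}\big)\ge\EE_{\mu,\hnu}\hQ^*.
\end{align*}
By \eqref{eq:up} and \eqref{eq:down} with $\xi=\eopt$, it follows that
$V^{\mu,\hnu}-\tilde\epsilon\le\hV^*\le V^{\hmu,\nu}+\tilde\epsilon$. Maximizing
over $\mu$ and minimizing over $\nu$ gives
$V^{*,\hnu}-V^{\hmu,*}\le2\tilde\epsilon$. \qed

\section{Concluding Remarks}

The near-optimality of the model-based approach in zero-sum Markov games follows
from the monotonicity of the Bellman operator and the convexity of the
exponential. No stability of equilibrium policies is involved, so any
sufficiently accurate planner may be used.

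Our bounds are worst-case bounds. We have not tried to recover the
span-dependent and average-reward guarantees that \citet{zurek26} obtain for
MDPs, and it would be interesting to know whether a change of scale yields them
for games. Also, the upper bounds contain $\log(|\cS||\cA||\cB|/\delta)$, while
Theorem~\ref{thm:lb}, which allows adaptive sampling, contains only
$\log(1/\delta)$. We leave this gap open.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{agarwal}
A.~Agarwal, S.~Kakade, and L.~F. Yang.
Model-based reinforcement learning with a generative model is minimax optimal.
In \emph{COLT}, 2020.

\bibitem[Azar et~al.(2013)]{azar}
M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a
generative model. \emph{Machine Learning}, 91(3):325--349, 2013.

\bibitem[Bahrami et~al.(2026)]{bahrami}
A.~Bahrami, O.~Mortensen, and M.~S. Talebi.
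Near-optimal sample complexity for recursive entropic risk reinforcement
learning with a generative model. arXiv:2610.06931, 2026.

\bibitem[Blackwell(1965)]{blackwell}
D.~Blackwell. Discounted dynamic programming.
\emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem[Cui and Yang(2020)]{cui}
Q.~Cui and L.~F. Yang.
Minimax sample complexity for turn-based stochastic game.
arXiv:2011.14267, 2020.

\bibitem[Fei et~al.(2021)]{fei}
Y.~Fei, Z.~Yang, Y.~Chen, and Z.~Wang.
Exponential Bellman equation and improved regret bounds for risk-sensitive
reinforcement learning. arXiv:2111.03947, 2021.

\bibitem[Howard(1960)]{howard}
R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem[Howard and Matheson(1972)]{hm}
R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes.
\emph{Management Science}, 18(7):356--369, 1972.

\bibitem[Huber(1964)]{huber}
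P.~J. Huber. Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem[Kaufmann et~al.(2016)]{kcg}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem[Li et~al.(2020)]{li}
G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen.
Breaking the sample size barrier in model-based reinforcement learning with a
generative model. In \emph{NeurIPS}, 2020.

\bibitem[O'Donoghue(2018)]{odonoghue}
B.~O'Donoghue.
Variational Bayesian reinforcement learning with regret bounds.
arXiv:1807.09647, 2018.

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley. Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100, 1953.

\bibitem[Sidford et~al.(2019)]{sidford}
A.~Sidford, M.~Wang, L.~F. Yang, and Y.~Ye.
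Solving discounted stochastic two-player games with near-optimal time and sample
complexity. arXiv:1908.11071, 2019.

\bibitem[Yan et~al.(2022)]{yan}
Y.~Yan, G.~Li, Y.~Chen, and J.~Fan.
Model-based reinforcement learning for offline zero-sum Markov games.
arXiv:2206.04044, 2022.

\bibitem[Zhang et~al.(2023)]{zhang}
K.~Zhang, S.~M. Kakade, T.~Ba\c{s}ar, and L.~F. Yang.
Model-based multi-agent RL in zero-sum Markov games with near-optimal sample
complexity. \emph{Journal of Machine Learning Research}, 24, 2023.
First version: arXiv:2007.07461, 2020.

\bibitem[Zurek and Chen(2024)]{zurek24}
M.~Zurek and Y.~Chen.
The plug-in approach for average-reward and discounted MDPs: Optimal sample
complexity analysis. arXiv:2410.07616, 2024.

\bibitem[Zurek and Chen(2026)]{zurek26}
M.~Zurek and Y.~Chen.
Bellman residual bracketing: Resolving the sample complexity of discounted and
average-reward RL. arXiv:2611.19566, 2026.

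\end{thebibliography}

\appendix

\section{Lower Bound}\label{app:lb}

We prove Theorem~\ref{thm:lb}. The stay-or-leave chain comes from \citet{azar},
and the idea of singling out one joint action by a reward chosen after sampling
comes from \citet{zhang}.

We use the change-of-measure inequality of \citet[Lemma~1]{kcg} in the following
form, where $\kl$ is the Bernoulli relative entropy. Suppose that two generative
models differ only at $z$, where they are Bernoulli with parameters
$p_0,p_1\in(0,1)$. Let an almost surely terminating algorithm query $z$ a total of
$N_z$ times. If an event determined by its output has probability at least
$1-\delta$ under model $0$ and at most $\delta$ under model $1$, with
$\delta\le1/4$, then
\begin{equation}\label{eq:kcg}
\EE_0[N_z]\,\kl(p_0,p_1)\ \ge\ \kl(1-\delta,\delta)\ \ge\ \log\frac1{2.4\,\delta}.
\end{equation}

\paragraph{Transition Models.}
Let $o\in\cS$ be absorbing. In model $0$, every joint action at a state $s\ne o$
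stays at $s$ with probability $p_0=\gamma$ and otherwise moves to $o$. Put
\[
v_0=\frac1{1-\gamma p_0}\ge\frac H2,\qquad v_1=v_0-10\epsilon\ge\frac{2H}5 .
\]
Fix $z=(s,a,b)$ with $s\ne o$. Model $1$ changes only the staying probability at
$z$, to the number $p_1$ with $1/(1-\gamma p_1)=v_1$. Then
\[
0<p_0-p_1=\frac{10\epsilon}{\gamma v_0v_1}\le\frac{100\epsilon}{H^2}\le\frac14 .
\]
So $p_1\ge1/4$ and $1-p_1\ge1/H$, and
\begin{equation}\label{eq:kl}
\kl(p_0,p_1)\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{4\cdot10^4\,\epsilon^2}{H^3}.
\end{equation}

\paragraph{Reward Function.}
Both models receive the same reward. It is $\theta=1-5\epsilon/v_0$ at $(s,a',b)$
for all $a'\ne a$, it is $1$ at every other joint action at $s$, and it is $0$ at
all other states. For a policy $\mu$, write $q=\mu(a\,|\,s)$, and let $V^{\mu,b}$
be its value against the constant action $b$.

In model $0$, always playing $a$ earns the largest possible return. Thus
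\[
V^*(s)=v_0,\qquad V^{\mu,b}(s)=\big(q+(1-q)\theta\big)v_0=V^*(s)-5\epsilon(1-q).
\]
In model $1$,
\[
V^{\mu,b}(s)=\frac{q+(1-q)\theta}{q/v_1+(1-q)/v_0}
\]
is a weighted average of $v_1=v_0-10\epsilon$ and $\theta v_0=v_0-5\epsilon$, with
weight at least $q$ on $v_1$. Also, always playing some $a'\ne a$ guarantees
$\theta v_0$. Thus
\[
V^*(s)=v_0-5\epsilon,\qquad V^{\mu,b}(s)\le V^*(s)-5\epsilon q .
\]

\paragraph{Counting Samples.}
An $\epsilon$-NE $(\mu,\nu)$ satisfies
$V^{\mu,b}\ge V^{\mu,*}\ge V^{*,\nu}-2\epsilon\ge V^*-2\epsilon$. It therefore has
$q\ge3/5$ in model $0$ and $q\le2/5$ in model $1$. Likewise, if
$\|Q-Q^*\|_\infty\le\epsilon$, then $(\val Q)(s)$ is at least $v_0-\epsilon$ in
model $0$ and at most $v_0-4\epsilon$ in model $1$. For either task, a correct
output identifies the model, so \eqref{eq:kcg} and \eqref{eq:kl} give
\[
\EE_0[N_z]\ge\frac{H^3}{4\cdot10^4\,\epsilon^2}\log\frac1{2.4\,\delta}.
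\]
The reward was chosen as a function of $z$, but a reward-agnostic algorithm
samples from model $0$ in the same way for every reward. We may therefore sum
this bound over all $(|\cS|-1)|\cA||\cB|$ choices of $z$. \qed

\end{document}
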